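# Lipschitz Regularisation and Distributional Robustness of Kernel Machines in Time poly(d)·exp(Õ(1/ε))

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of a kernel machine and its distributionally robust risk are values of nonconcave maximisations, and are usually replaced by upper bounds or by local search. We show that, in Euclidean geometry, both can be computed to an accuracy of $\epsilon$ times the norm of the machine in time $\mathrm{poly}(d)\exp(\tilde O(1/\epsilon))$. The associated training problems can be solved globally at the same cost. The results cover Gaussian kernels of every bandwidth and inverse kernels. They follow from a dimension-free theorem: a polynomial of fixed degree and unit Frobenius norm is $\epsilon$-close to a quadratic on each of $\exp(\tilde O(1/\epsilon))$ convex pieces of the ball, and can be maximised in that time. This also lowers the exponent for additive approximation of the tensor spectral norm from $\epsilon^{-2}$ to $\epsilon^{-1}$. For evaluation, the new exponent is optimal under the standard conjecture on tensor PCA.

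## 1 Introduction

A guarantee of robustness is useful only if the quantity it refers to can be computed. For a model $f:X\to\mathbb R$, a 1-Lipschitz loss $\ell$ and a distribution $\mu$, there are two standard quantities. One is the *robust Bayes risk* over a transportation cost ball,
$$\mathrm{rob}(f):=\sup_{\nu\in \mathrm B_c(\mu,r)}\mathbb E_\nu[\ell(f(x),y)],\tag{rB}$$
and the other is the *Lipschitz regularised risk*,
$$\mathrm{reg}(f):=\mathbb E_\mu[\ell(f(x),y)]+r\,\mathrm{lip}(f).\tag{L}$$
When the cost is the Euclidean distance, (L) bounds (rB), which in turn bounds the adversarial risk.

Cranko et al. (2020) study these inequalities in great generality. They propose kernel machines as a universal class in which the Lipschitz constant might be tractable. What they compute is an upper bound, $\lambda_{\max}(G^\top G)^{1/2}$, where $G^\top G$ is the Gram matrix of the partial derivatives of $f$. For the constant itself they observe that random probing may need $\epsilon^{-d}$ points, and they turn to local search. Their bound can be too large by a factor of order $d$ (Remark 2). We ask what it costs to compute (rB) and (L) themselves.

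Our first contribution, in Section 3, is a theorem about polynomials. It is known that, up to an error of $\epsilon$ times its Frobenius norm, a polynomial of fixed degree depends on $O(\epsilon^{-2})$ directions. A search over these takes time $\exp(\tilde O(\epsilon^{-2}))$. We show that $\exp(\tilde O(1/\epsilon))$ suffices.

Our second contribution, in Sections 4 and 5, is to evaluate and globally minimise (rB) and (L) for kernel machines at this cost. The radius $r$ is unrestricted, and the dependence on the dimension is a fixed polynomial.

Our third contribution, in Section 5.1, is a conditional lower bound for evaluation. Under the tensor PCA conjecture the exponent $1/\epsilon$ is optimal. Under the Exponential Time Hypothesis alone it cannot be brought below $\epsilon^{-2/3}$.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Lipschitz constants are Euclidean, so $\mathrm{lip}(f)=\sup_X|\nabla f|$.

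A kernel is *admissible* if it is one of the following.

1. The Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ on $X=\mathbb R^d$, with any $\sigma>0$.
2. A kernel $\sum_{j\ge0}\beta_j\langle x,x'\rangle^j$ on the unit ball $X\subseteq\mathbb R^d$, where $0\le\beta_j\le C\rho^j$ for fixed $C$ and $\rho<1$. Here we set $\sigma=1$.

The second case includes the inverse kernel $(2-\langle x,x'\rangle)^{-1}$. The RKHS is denoted $\mathcal H$.

A *machine* is a function $f=\sum_{a=1}^l\gamma_ak(x^a,\cdot)$, given with a bound $B\ge\|f\|_{\mathcal H}$. Put $\Gamma:=2+\sum_a|\gamma_a|/B$. Throughout, $\epsilon\in(0,1/3)$, and $\tilde O$ hides a fixed power of $\log(1/\epsilon)$. When a Gaussian machine is part of the input, it hides a fixed power of $\log(\Gamma/\epsilon)$.

The measure $\mu$ is the empirical distribution of $(x_1,y_1),\dots,(x_n,y_n)$, and $\ell(\cdot,y)$ is convex and 1-Lipschitz. Moving $(x,y)$ to $(x',y)$ costs $\psi(|x-x'|)$, where $\psi:[0,\infty)\to[0,\infty]$ is nondecreasing and lower semicontinuous with $\psi(0)=0$. Changing a label has infinite cost. The ball $\mathrm B_c(\mu,r)$ consists of the measures that can be coupled with $\mu$ at expected cost at most $r$.

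Running times count operations on real numbers. Elementary functions, $\psi$, $\ell$ and a subgradient of $\ell$ have unit cost, and an eigendecomposition has polynomial cost. The main text sketches the proofs, and the supplementary material gives them in full.

## 3 Polynomial optimisation

Fix an integer $q$, and let $\mathbb B$ be the unit ball of $(\mathbb R^{d\times q},|\cdot|)$. We will use $q=1$ for a point, and $q=2$ for a point together with a direction of differentiation.

**Theorem 1.** *Let $P(x)=\sum_{j=0}^\kappa\langle T_j,x^{\otimes j}\rangle$, where $\kappa\ge4$, $\sum_j|T_j|^2\le1$, and each $T_j$ is given as a sum of at most $l$ rank-one tensors. Let $w\in\mathbb R^d$, and put*
$$\Lambda:=\exp\big(\epsilon^{-1}(\kappa\log(1/\epsilon))^C\big)$$
*for a sufficiently large $C$ depending only on $q$.*

*(i) $\mathbb B$ is covered by at most $\Lambda$ convex sets, on each of which $P$ is within $\epsilon$ of a quadratic polynomial.*

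*(ii) In time $\mathrm{poly}(d,l)\Lambda$, a deterministic algorithm lists a set $S\subseteq\mathbb B$ of at most $\Lambda$ points with the following property. For every $x\in\mathbb B$ there is an orthogonal $d\times d$ matrix $O$ with*
$$Ow=w,\qquad P(Ox)\ge P(x)-\epsilon,\qquad \mathrm{dist}(Ox,S)\le\epsilon .$$

*Proof sketch.* Let $m\approx1/\epsilon$. Outside $m$ leading directions, $P$ has slope about $m^{-1/2}$. There its third derivative along $y$ is bounded by the operator norm of a matrix $L(y)$ that is linear in $y$. Matrix concentration shows that an $O(m)$-sparse vector determines $L(y)$ to within about $1/m$. This gives (i).

For (ii), we walk towards $x$ in steps of length $m^{-1/2}$, chosen from a short list of spectral directions. The walk ends within $m$ steps. At its end, the remaining displacement is spread thinly over the relevant eigenbases. It can then be replaced by a random sum of $O(m)$ known vectors. ∎

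The orthogonal matrix in (ii) preserves norms, inner products between columns, and distances to $w$. These are what is needed to handle Gaussian weights and transportation costs.

**Remark 1.** Quadratic pieces are necessary in (i). Suppose $|x|^2/\sqrt d$ is within $\epsilon$ of an affine function on a convex set. A second difference shows that the squared diameter of the set is at most $8\epsilon\sqrt d$. With $d=\lfloor(32\epsilon)^{-2}\rfloor$, at least $2^d=\exp(\Omega(\epsilon^{-2}))$ such sets are needed to cover the ball.

**Corollary 1.** *The following can be computed to within $\epsilon|T|$ in deterministic time $\mathrm{poly}(d)\exp(\tilde O(1/\epsilon))$:*

*(a) the spectral norm of a tensor $T\in(\mathbb R^d)^{\otimes\kappa}$ of any fixed order;*

*(b) the best separable value $\max_{|u|=|v|=1}\langle u\otimes v,T(u\otimes v)\rangle$ of a Hermitian matrix $T$ on $\mathbb C^d\otimes\mathbb C^d$.*

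*Proof.* For (a), the maximum of $T[x_1,\dots,x_\kappa]$ over the unit ball of $\mathbb R^{\kappa d}$ is $\kappa^{-\kappa/2}$ times the spectral norm. For (b), the objective is a quartic on $\mathbb R^{2d\times2}$ of norm $O(|T|)$. Maximise it over the points of $S$ whose columns have norm within $\epsilon$ of $2^{-1/2}$, and multiply by four. Both objectives are $O(|T|)$-Lipschitz on the ball, so the errors are $O(\epsilon|T|)$. ∎

Approximation to within $\epsilon|T|$ goes back to de la Vega et al. (2005), and a constrained version is central to Bakshi et al. (2024). For (b), Brandão et al. (2011) and Shi and Wu (2015) obtain exponents proportional to $\epsilon^{-2}$, up to logarithms. To our knowledge no smaller dimension-free exponent was known, even for cubic forms. The subexponential algorithms of Barak et al. (2017) and Jeronimo et al. (2026) have exponents that grow polynomially with $d$.

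Several ingredients of the proof have precedents. Sparse nets obtained from matrix concentration, a form of Maurey's empirical method, are used by Brandão and Harrow (2015). Partitions on which multilinear forms become small appear in Latała (2006). The walk resembles global correlation rounding (Barak et al., 2011). The last step combines the sign rounding of Nemirovski et al. (1999) with the use of a large Hessian eigenspace, as in Subag (2021).

## 4 Distributional robustness and adversarial learning

The choice $\psi(t)=t^p$ gives a $p$-Wasserstein ball. If $\psi$ is zero on $[0,\delta]$ and infinite elsewhere, then (rB) is the adversarial risk $\mathbb E_\mu\sup_{|x'-x|\le\delta}\ell(f(x'),y)$. The next theorem covers both.

**Theorem 2.** *Let $k$ be admissible and $r\ge0$. There are deterministic algorithms for the following tasks.*

*(i) Given a machine $f$, find $\nu\in\mathrm B_c(\mu,r)$ with $\mathbb E_\nu[\ell(f(x),y)]\ge\mathrm{rob}(f)-\epsilon B$, in time $\mathrm{poly}(d,l,n)\exp(\tilde O(1/\epsilon))$.*

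*(ii) Given $B$, find a machine $f$ with $\|f\|_{\mathcal H}\le B$ and*
$$\mathrm{rob}(f)\le\inf_{\|g\|_{\mathcal H}\le B}\mathrm{rob}(g)+\epsilon B,$$
*in time $\mathrm{poly}(d,n)\exp(\tilde O(1/\epsilon))$.*

*Proof sketch.* On spheres of logarithmic radius, $f$ is close to a polynomial of logarithmic degree and bounded norm. Theorem 1 gives each data point a finite list of destinations that nearly dominates all others. The supremum in (rB) becomes a knapsack problem. Its solutions supply approximate subgradients for (ii). ∎

Earlier methods with global guarantees rely on convex or piecewise concave dependence on $x$ (Mohajerin Esfahani and Kuhn, 2018), or on a radius small enough to make the inner problem concave (Sinha et al., 2018). For kernels, Shafieezadeh-Abadeh et al. (2019) pass to an upper bound through the RKHS norm. Awasthi et al. (2019) connect adversarial learning to polynomial optimisation and give learning algorithms for degree at most two. The recent study of kernel machines by Yadav et al. (2026) estimates pointwise robustness by attacks, because nonconvexity obstructs certification.

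## 5 Lipschitz regularisation for kernel methods

**Theorem 3.** *Let $k$ be admissible and $r\ge0$. There are deterministic algorithms for the following tasks.*

*(i) Given a machine $f$, find $s\in X$ with*
$$|\nabla f(s)|\le\mathrm{lip}(f)\le|\nabla f(s)|+\epsilon B/\sigma,$$
*in time $\mathrm{poly}(d,l)\exp(\tilde O(1/\epsilon))$.*

*(ii) Given $B$, find a machine $f$ with $\|f\|_{\mathcal H}\le B$ and*
$$\mathrm{reg}(f)\le\inf_{\|g\|_{\mathcal H}\le B}\mathrm{reg}(g)+\epsilon B(1+r/\sigma),$$
*in time $\mathrm{poly}(d,n)\exp(\tilde O(1/\epsilon))$.*

*Proof sketch.* Apply Theorem 1 to $\langle\nabla f(x),u\rangle$. For the Gaussian kernel this contains the factor $\langle x,u\rangle$, whose Frobenius norm is $\sqrt d$. That factor is invariant under $O$, so its value can be guessed. ∎

The bounds of Hein and Andriushchenko (2017) and Cranko et al. (2020) are one-sided, as are those obtained from the Lipschitz constant of the feature map (Reverdi et al., 2026). Theorem 3 is two-sided, and it exhibits a point at which its bound is nearly attained.

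**Remark 2.** There are Gaussian machines with $\sigma=1$ for which $\lambda_{\max}(G^\top G)\ge\|f\|_{\mathcal H}^2$ while $\mathrm{lip}(f)=O(\|f\|_{\mathcal H}/d)$. An example is given in Section D.

### 5.1 Tightness and assumptions

**Assumption 1 (tensor PCA).** Let $W\in(\mathbb R^N)^{\otimes3}$ have independent standard Gaussian entries, and let $v$ be uniform on $\{\pm N^{-1/2}\}^N$. For all constants $\lambda,\delta>0$, no algorithm running in time $\exp(N^{1-\delta})$ distinguishes $W$ from $W+\lambda\sqrt N\,v^{\otimes3}$ with probability $1-o(1)$.

The model is due to Montanari and Richard (2014). The assumption is one end of the conjectured trade-off between signal strength and time. It agrees with the best known algorithms (Wein et al., 2019) and with low-degree lower bounds (Kunisky et al., 2019).

**Theorem 4.** *Consider Gaussian machines with $\sigma=B=1$ and $d,l,\Gamma\le\mathrm{poly}(1/\epsilon)$. Consider the task of estimating to within $\epsilon$ either $\mathrm{lip}(f)$ or the one-point adversarial risk $\max_{|x|\le2}f(x)$. Let $\delta>0$.*

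*(i) Under Assumption 1, neither task can be done in time $\exp(\epsilon^{-1+\delta})$.*

*(ii) Under the Exponential Time Hypothesis, neither can be done deterministically in time $\exp(\epsilon^{-2/3+\delta})$.*

*Proof sketch.* Multiply a hard polynomial by $e^{-|x|^2/2}$. For (i) use the cubic form of the observed tensor. For (ii) use the Motzkin–Straus form of a sparse graph. ∎

Under Assumption 1, both evaluation problems therefore have complexity $\exp(\epsilon^{-1\pm o(1)})$.

## 6 Conclusion

For a universal class of models, the distributionally robust and Lipschitz regularised risks can be evaluated and globally minimised in time polynomial in the dimension. The cost is exponential in the accuracy, with an exponent that is the square root of the one given by dimension reduction. The algorithms are exhaustive searches, and we make no claim that they are practical.

Two questions remain. Our lower bounds concern evaluation, so minimisation might be cheaper. We also do not know whether the exponent $1/\epsilon$ is forced by a worst-case assumption.

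---

# Supplementary Material

## A Preliminaries

We write $T[y]$ for the contraction of an argument of a tensor $T$ with $y$.

**Lemma 1** (Tropp, 2015, Thm. 6.1.1)**.** *Let $X_i$ be independent centred random $D_1\times D_2$ matrices with $\|X_i\|\le b$. Suppose $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ have operator norm at most $v$. Then, with $D=D_1+D_2$,*
$$\mathbb E\Big\|\sum_iX_i\Big\|\le\sqrt{2v\log D}+\tfrac b3\log D.$$

**Lemma 2.** *If $A\succ0$ and $A'\succeq0$, then $|A^{1/2}-A'^{1/2}|\le|A^{-1/2}(A-A')|$.*

*Proof.* Let $(a_i,u_i)$ and $(a'_j,u'_j)$ be orthonormal eigenpairs. The squares of the two sides are
$$\sum_{i,j}\big(\sqrt{a_i}-\sqrt{a'_j}\big)^2\langle u_i,u'_j\rangle^2\quad\text{and}\quad\sum_{i,j}\frac{(a_i-a_j')^2}{a_i}\langle u_i,u'_j\rangle^2 .$$
The inequality holds term by term. ∎

## B Technical results on polynomial optimisation

Fix an integer $m\ge\kappa^2$. Write $a\lesssim b$ if $a\le C(\kappa\log m)^Cb$ for some $C$ depending only on $q$, and write $a\approx b$ if $|a-b|\lesssim1/m$.

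We prove Theorem 1 with errors $\lesssim1/m$ and with $m^{O(m)}$ in place of $\Lambda$. The theorem follows on taking $m=\epsilon^{-1}(\kappa\log(1/\epsilon))^{O(1)}$. For a subspace $E\subseteq\mathbb R^d$, let $E^q$ denote the matrices whose columns lie in $E$.

### B.1 The leading directions

For $1\le i\le j$, flatten $T_j$ into a matrix $T_{j,i}$ whose $d$ rows are indexed by the row index of its $i$th argument. The matrix $M:=\sum_{j,i}T_{j,i}T_{j,i}^\top$ has trace at most $\kappa$. It can be computed from the rank-one factors in polynomial time.

Let $E_h$ be the span of $w$ and $h$ leading eigenvectors of $M$, or the whole space if there are fewer than $h$. If the columns $y_1,\dots,y_q$ of $y$ are orthogonal to $E_h$, then contraction in any argument $i$ satisfies
$$|T_j[y]|\le\sum_{s=1}^q|T_{j,i}^\top y_s|\le\sqrt{q\kappa/h}\,|y|.\tag{B.1}$$

Let $\Pi$ be the projection onto $E_{m^2}$. Replacing $x$ by $\Pi x$ in one argument at a time, (B.1) gives $P(x)\approx P(\Pi x)$ on $\mathbb B$.

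Let $V$ be $E_{m^2}$ enlarged by $q$ dimensions, or all of $\mathbb R^d$ if that is not possible. Any $x\in\mathbb B$ is carried into $V^q$ by an orthogonal map that fixes $E_{m^2}$ pointwise, and this changes $P$ by $\lesssim1/m$. It therefore suffices to prove (ii) on $V^q$. The same holds for (i), since convex sets and quadratics can be pulled back by $\Pi$.

Restrict the tensors to $V^q$, symmetrise them, and store them explicitly. Their norms do not increase. They have $m^{O(\kappa)}$ entries, because $\dim V=O(m^2)$. Recompute $M$ for these tensors, and put
$$E:=E_m,\qquad U:=V\cap E^\perp .$$
We write $x=x_E+x_U$ for the corresponding decomposition.

Let $\mathbb B'$ be the ball of radius $1+(q+1)/\sqrt m$ in $V^q$. Since $\kappa\le\sqrt m$, we have $|z|^j\le e^{q+1}$ for $z\in\mathbb B'$ and $j\le\kappa$. Also
$$D^iP(z)=\sum_{j\ge i}\frac{j!}{(j-i)!}\,T_j[z^{\otimes(j-i)}].$$
Hence (B.1) gives, for $z\in\mathbb B'$ and $y\in U^q$,
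$$|D^iP(z)|\lesssim1,\qquad|D^iP(z)[y]|\lesssim|y|/\sqrt m\qquad(i=1,2,3).\tag{B.2}$$

### B.2 The third derivative

Identify $U^q$ with $\mathbb R^N$, where $N=O(m^2)$.

**Lemma 3.** *One can compute a linear matrix-valued map $L(y)=\sum_{i=1}^Ny_iL_i$, with matrices of size $m^{O(\kappa)}$, such that*
$$\sum_i|L_i|^2\le2,\qquad\sum_iL_iL_i^\top\preceq I/m,\qquad\sum_iL_i^\top L_i\preceq I/m,\tag{B.3}$$
*and, for all $z\in\mathbb B'$ and $y\in U^q$,*
$$|D^3P(z)[y,y,y]|\lesssim|y|^2\,\|L(y)\|.\tag{B.4}$$

*Proof.* Define a vector-valued symmetric trilinear map on $\mathbb R^N$ by
$$K[y,y',y'']:=(\kappa\sqrt q)^{-1}\big(T_j[y,y',y'']\big)_{3\le j\le\kappa}.$$
Then $|K|\le1$, and $|K[y]|\le|y|/\sqrt m$ by (B.1). The left side of (B.4) is $\lesssim|K[y,y,y]|$.

Take the singular value decomposition of $K$ that separates its first two arguments from the third argument and the output:
$$K[y,y',y'']=\sum_ks_k\,(y^\top A_ky')\,B_ky'' .$$
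Here $s_k>0$ and $\sum_ks_k^2\le1$. The families $(A_k)$ and $(B_k)$ are orthonormal in the Frobenius inner product, and each $A_k$ is symmetric. Contracting first the first argument, and then the third, gives
$$\sum_ks_k^2A_k^2\preceq I/m,\qquad\sum_ks_k^2|B_ky|^2\le|y|^2/m.\tag{B.5}$$

Call $k$ *large* if $s_k^2>1/m$, and *small* otherwise. There are at most $m$ large indices. Let $L'(y)$ be the matrix whose rows are $m^{-1/2}(A_ky)^\top$ for large $k$, and let
$$L''(y):=\sum_{k\text{ small}}s_k\,(A_ky)\,\mathrm{vec}(B_k)^\top .$$
Let $L$ be block diagonal with blocks $L'$ and $L''$. By orthonormality,
$$\sum_iL'_iL_i'^\top=\frac Im,\qquad\sum_iL_i'^\top L'_i=\frac1m\sum_{k\text{ large}}A_k^2\preceq\sum_ks_k^2A_k^2,$$
$$\sum_iL''_iL_i''^\top=\sum_{k\text{ small}}s_k^2A_k^2,\qquad\sum_iL_i''^\top L''_i=\sum_{k\text{ small}}s_k^2\,\mathrm{vec}(B_k)\mathrm{vec}(B_k)^\top .$$
All four matrices have trace at most $1$. They are all $\preceq I/m$, by (B.5) and the definition of small. This proves (B.3).

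For the large indices, Cauchy–Schwarz and (B.5) give
$$\Big|\sum_{k\text{ large}}s_k(y^\top A_ky)B_ky\Big|\le\sqrt m\,|L'(y)y|\cdot\frac{|y|}{\sqrt m}\le|y|^2\|L'(y)\|.$$
The sum over small indices has inner product $y^\top L''(y)\,\mathrm{vec}(uy^\top)$ with a unit vector $u$. Its norm is therefore at most $|y|^2\|L''(y)\|$. Adding the two bounds proves (B.4). ∎

For unit vectors $u,v$, the bounds (B.3) imply
$$\sum_i(u^\top L_iv)^2\le\sum_i|L_i^\top u|^2\le1/m,\qquad\text{and hence}\qquad\|L(y)\|\le|y|/\sqrt m.\tag{B.6}$$

**Lemma 4.** *Let $\mathcal N$ be the set of vectors in $[-N,N]^N\cap m^{-1}\mathbb Z^N$ with at most $12m$ nonzero entries. It has $m^{O(m)}$ elements. For every $y$ with $|y|\le1$, some $\hat y\in\mathcal N$ satisfies $\|L(y-\hat y)\|\lesssim1/m$.*

*Proof.* The count follows from $N=O(m^2)$. Put
$$p_i:=\min\{1,\;m(y_i^2+|L_i|^2+1/N)\},$$
so that $\sum_ip_i\le4m$. Independently for each $i$, let $\tilde y_i=y_i/p_i$ with probability $p_i$, and $\tilde y_i=0$ otherwise. Note that $|\tilde y_i|\le N$.

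The matrices $X_i:=(\tilde y_i-y_i)L_i$ are centred, and they vanish when $p_i=1$. When $p_i<1$,
$$\|X_i\|\le\frac{|y_i||L_i|}{p_i}\le\frac1{2m},\qquad\mathbb E(\tilde y_i-y_i)^2\le\frac{y_i^2}{p_i}\le\frac1m .$$
By (B.3), Lemma 1 applies with $v=m^{-2}$ and $\log D=O(\kappa\log m)$. It gives $\mathbb E\|L(\tilde y-y)\|\lesssim1/m$.

By Markov's inequality, some outcome has at most $12m$ nonzero entries and an error at most three times the mean. Round its nonzero entries to multiples of $1/m$. By (B.6) this adds at most $\sqrt{12}/m$ to the error. ∎

*Proof of Theorem 1(i).* Let $\mathcal E$ be a $1/m$-net of the unit ball of $E^q$, of size $m^{O(m)}$. Let $\theta\lesssim1/m$ be the bound in Lemma 4. The convex sets
$$\{x:\ |x|\le1,\ |x_E-e|\le1/m,\ \|L(x_U-\hat x)\|\le\theta\},\qquad e\in\mathcal E,\ \hat x\in\mathcal N,$$
cover the unit ball of $V^q$.

If $a$ and $a+y$ lie in one of these sets, then $|y_E|\le2/m$, $|y_U|\le2$ and $\|L(y_U)\|\le2\theta$. By (B.2) and (B.4), $D^3P[y,y,y]\approx0$ along the segment between them. So on this set $P$ is within $\lesssim1/m$ of its quadratic Taylor polynomial at $a$. ∎

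### B.3 The algorithm

If $\dim U<2q$, then $\dim V=O(m)$, and a $1/m$-net of the unit ball of $V^q$ serves as $S$. Assume from now on that $\dim U\ge2q$.

Fix $e\in\mathcal E$ and $\hat x\in\mathcal N$. For $b\in U^q$, let $C_b$ be the span of the columns of $b$, and put
$$U_b:=U\cap C_b^\perp,\qquad a:=e+b,\qquad H:=D^2P(a).$$
Let $\Phi$ be the linear map on symmetric operators of $U_b^q$ determined by
$$\Phi(z\otimes z)=(H[z,z],\;z^\top z)\in\mathbb R^{1+q^2}.$$

Let $\mathcal D(b)$ consist of the following vectors of $U^q$, normalised, together with their negatives. Zero vectors are omitted.

1. The vector $g:=(u^\top L_iv)_i$, where $u,v$ are leading singular vectors of $L(\hat x-b)$.
2. The vector $(\nabla P(a))_U$.
3. An orthonormal basis of $C_b^q$.
4. For each $\alpha$ in a fixed $1/m$-net of the unit sphere of $\mathbb R^{1+q^2}$, an orthonormal eigenbasis of the quadratic form $z\mapsto\langle\alpha,\Phi(z\otimes z)\rangle$ on $U_b^q$.

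This list has $m^{O(1)}$ elements. Build the tree of depth $m$ with root $b=0$, in which the children of $b$ are the points $b+v/\sqrt m$ for $v\in\mathcal D(b)$.

For each node $b$ and each choice of at most $(q^2+2)m$ members of $\mathcal D(b)$, let $F$ be the span of:

- $E$ and $C_b$;
- the columns of the chosen members;
- $q$ fixed linearly independent vectors of $U_b$.

Then $\dim F=O(m)$. The set $S$ is the union of $1/m$-nets of the unit balls of these spaces $F^q$, over all $e$, $\hat x$, nodes and choices. Its size and the time to list it are $m^{O(m)}$.

### B.4 Proof of Theorem 1(ii)

Let $x\in V^q$ with $|x|\le1$. Choose $e$ and $\hat x$ with $|x_E-e|\le1/m$ and $\|L(x_U-\hat x)\|\le\theta$.

**Step 1: choosing a node.** At a node $b$, write $y:=x_U-b$. If some $v\in\mathcal D(b)$ has $\langle v,y\rangle>m^{-1/2}$, then
$$|y-v/\sqrt m|^2<|y|^2-1/m,$$
and we move to the corresponding child. Since $|y|\le1$ at the root, fewer than $m$ such moves are possible. We therefore reach a node at which
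$$|y|\le1\quad\text{and}\quad|\langle v,y\rangle|\le m^{-1/2}\ \text{ for all }v\in\mathcal D(b).\tag{B.7}$$
Fix this node.

**Step 2: reducing to a quadratic form.** By item 1, (B.6) and (B.7),
$$\|L(\hat x-b)\|=\langle g,\hat x-x_U\rangle+\langle g,y\rangle\le\theta+1/m .$$
Hence $\|L(y)\|\le2\theta+1/m$.

Let $y^\circ$ be the projection of $y$ onto $U_b^q$. By item 3, $|y-y^\circ|\le q/\sqrt m$. So both $a+y=x-(x_E-e)$ and $a+y^\circ$ lie in $\mathbb B'$. Since $a$ is orthogonal to $U_b^q$, it follows that
$$a+z\in\mathbb B'\quad\text{whenever }z\in U_b^q\text{ and }|z|\le|y^\circ|.\tag{B.8}$$

By item 2 and (B.2), $\langle\nabla P(a),y\rangle\approx0$. Taylor's theorem with (B.4), together with (B.2), now gives
$$P(x)\approx P(a+y)\approx P(a)+\tfrac12H[y,y]\approx P(a)+\tfrac12H[y^\circ,y^\circ].\tag{B.9}$$

**Step 3: finding a covariance with small eigenvalues.** Fix $\alpha$ in the net, and let $(\lambda_k,v_k)$ be the eigenpairs in item 4. Then
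$$\langle\alpha,\Phi(y^\circ\otimes y^\circ)\rangle=\sum_k\lambda_k\langle v_k,y\rangle^2 .$$
The weights $\langle v_k,y\rangle^2$ are at most $1/m$, and their sum is $|y^\circ|^2\le1$. Move this weight onto the largest eigenvalues, keeping each weight at most $1/m$. The result is an operator $Y_\alpha$, supported on at most $m$ of the $v_k$, with
$$0\preceq Y_\alpha\preceq I/m,\qquad\operatorname{tr}Y_\alpha=|y^\circ|^2,\qquad\langle\alpha,\Phi(y^\circ\otimes y^\circ)-\Phi(Y_\alpha)\rangle\le0 .$$

Let $\delta$ be the distance from $\Phi(y^\circ\otimes y^\circ)$ to the convex hull of the points $\Phi(Y_\alpha)$. If $\delta>0$, there is a unit vector $\alpha^*$ with
$$\langle\alpha^*,\Phi(y^\circ\otimes y^\circ)-\Phi(Y_\alpha)\rangle\ge\delta\quad\text{for all }\alpha .$$
Take $\alpha$ within $1/m$ of $\alpha^*$. All these values of $\Phi$ have norm $\lesssim1$, so $\delta\lesssim1/m$.

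By Carathéodory's theorem, some convex combination $Y$ of at most $q^2+2$ of the $Y_\alpha$ satisfies
$$0\preceq Y\preceq I/m,\qquad\operatorname{tr}Y=|y^\circ|^2,\qquad\Phi(Y)\approx\Phi(y^\circ\otimes y^\circ).\tag{B.10}$$
The range of $Y$ lies in the span of at most $(q^2+2)m$ members of $\mathcal D(b)$. Let $F$ be the corresponding subspace in the algorithm.

**Step 4: rounding.** Write $Y=\sum_kp_k\,u_k\otimes u_k$ with orthonormal $u_k$. Put $z:=\sum_k\xi_k\sqrt{p_k}\,u_k$, where the $\xi_k$ are independent uniform signs. Then $|z|=|y^\circ|$, so (B.8) applies to $tz$ for $0\le t\le1$.

The law of $z$ is symmetric, so the first and third order Taylor terms have mean zero:
$$\mathbb EP(a+z)=P(a)+\tfrac12\mathbb EH[z,z]+\int_0^1\frac{(1-t)^3}6\,\mathbb E\,D^4P(a+tz)[z^{\otimes4}]\,dt .$$
Let $\bar z$ be an independent copy of $z$. For $4\le j\le\kappa$,
$$\big|\mathbb E\,z^{\otimes4}\otimes(a+tz)^{\otimes(j-4)}\big|^2=\mathbb E\,\langle z,\bar z\rangle^4\langle a+tz,a+t\bar z\rangle^{j-4}\lesssim\mathbb E\langle z,\bar z\rangle^4\le3\Big(\sum_kp_k^2\Big)^2\le\frac3{m^2}.$$
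Pairing these tensors with the $T_j$ shows that the integral is $\approx0$. By (B.9) and (B.10),
$$\mathbb EP(a+z)\approx P(x).\tag{B.11}$$

**Step 5: restoring the Gram matrix.** Let $\Sigma:=\mathbb Ez^\top z$ and $A:=\Sigma+I/m$. For $s,s'\in\mathbb R^q$ with $|s'|=1$,
$$\operatorname{Var}\langle zs,zs'\rangle\le2\sum_{k,k'}p_kp_{k'}\langle u_ks,u_{k'}s'\rangle^2\le\frac2m\sum_kp_k|u_ks|^2=\frac2m\,s^\top\Sigma s .$$
The middle step uses $p_{k'}\le1/m$ and Bessel's inequality for the matrix $u_kss'^\top$. Let $s$ run over the columns of $A^{-1/2}$ and $s'$ over the standard basis. This gives
$$\mathbb E|A^{-1/2}(z^\top z-\Sigma)|^2\le2q^2/m .$$

Moreover $\|A^{-1/2}\|\le\sqrt m$, and $A\approx\Sigma\approx y^{\circ\top}y^\circ$ by (B.10). Apply Lemma 2 with $A'=z^\top z$ and with $A'=y^{\circ\top}y^\circ$. The triangle inequality then gives
$$\mathbb E\big|(z^\top z)^{1/2}-(y^{\circ\top}y^\circ)^{1/2}\big|\lesssim m^{-1/2}.\tag{B.12}$$

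The space $F\cap U_b$ contains the columns of $z$ and has dimension at least $q$. So $z=J(z^\top z)^{1/2}$ for some $J$ with orthonormal columns in $F\cap U_b$. Define
$$z':=J(y^{\circ\top}y^\circ)^{1/2},\qquad x':=x-y^\circ+z' .$$
The matrices $z'$ and $y^\circ$ have columns in $U_b$ and the same Gram matrix, while $x-y^\circ$ has columns in $E+C_b$. Hence $x'\in F^q$, and $x'=Ox$ for an orthogonal $O$ that is the identity on $U_b^\perp$. In particular $Ow=w$ and $\mathrm{dist}(x',S)\le1/m$.

Finally,
$$x'-(a+z)=(x_E-e)+(y-y^\circ)+(z'-z).$$
The first term has norm at most $1/m$. The other two lie in $U^q$ and have expected norm $\lesssim m^{-1/2}$, by Step 2 and (B.12). Both $x'$ and $a+z$ lie in $\mathbb B'$, so (B.2) gives $\mathbb EP(x')\approx\mathbb EP(a+z)$. By (B.11), some choice of signs has $P(x)-P(x')\lesssim1/m$. ∎

## C Proofs of the results on kernel methods

By rescaling the inputs and the loss, we may assume $\sigma=B=1$. Functions in the unit ball of $\mathcal H$ then have values, gradients and Hessians of (operator) norm $O(1)$ on $X$. This follows from the reproducing property applied to derivatives of $k$.

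**Lemma 5.** *Given a machine $f$ and $x_0\in X$, one can list a set $S\subseteq X$ containing $x_0$, in time $\mathrm{poly}(d,l)\exp(\tilde O(1/\epsilon))$, such that:*

*(a) for every $x\in X$ there are $s_\pm\in S$ with $|s_\pm-x_0|\le|x-x_0|$ and $f(s_-)-\epsilon\le f(x)\le f(s_+)+\epsilon$;*

*(b) $\max_S|\nabla f|\ge\mathrm{lip}(f)-\epsilon$.*

*Proof.* We first localise.

- For the Gaussian kernel, put $\eta=1$ and $\beta_j=1/j!$, and call the centres $x^a$ *base points*. Choose $1\le R=O(\sqrt{\log(\Gamma/\epsilon)})$ with $\Gamma(1+R)e^{-R^2/2}\le\epsilon$.
- For the other kernels, put $\eta=0$ and $R=1$, and let the origin be the only base point.

Call a point of $X$ *near* if it is within $R$ of a base point. At every other point, $|f|$ and $|\nabla f|$ are at most $\epsilon$.

Fix a base point and translate it to the origin. Put
$$T_j:=\beta_j\sum_a\gamma_ae^{-\eta|x^a|^2/2}(x^a)^{\otimes j}.$$
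Expanding the kernel gives $\sum_{j:\beta_j>0}|T_j|^2/\beta_j=\|f\|_{\mathcal H}^2\le1$. For unit vectors $\xi,u$ and $0\le t\le R$,
$$f(t\xi)=e^{-\eta t^2/2}\sum_{j\ge0}t^j\langle T_j,\xi^{\otimes j}\rangle,\tag{C.1}$$
$$\langle\nabla f(t\xi),u\rangle=e^{-\eta t^2/2}\sum_{j\ge1}jt^{j-1}\langle T_j,u\otimes\xi^{\otimes(j-1)}\rangle-\eta t\langle\xi,u\rangle f(t\xi).\tag{C.2}$$

The Poisson weight $e^{-t^2}t^{2j}/j!$ is at most $1$, and it is at most $4^{-j}$ for $j\ge11R^2$. So for either type of kernel, the $j$th coefficient tensor in each series has norm $O(j+1)$, and has norm $O(j\rho_1^j)$ for $j\ge12R^2$, with a constant $\rho_1<1$.

Truncating at a degree $\kappa=O(R^2+\log(1/\epsilon))$, with $\kappa\ge12R^2$, therefore changes (C.1) and (C.2) by at most $\epsilon$. Below, each polynomial is divided by a bound $\kappa^{O(1)}$ on its norm before Theorem 1 is applied. We obtain (a) and (b) with errors $\kappa^{O(1)}\epsilon$, which suffices after rescaling $\epsilon$.

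*(a)* Let $t$ range over an $\epsilon$-grid of $[0,R]$. Apply Theorem 1, with $q=1$ and $w=x_0$, to the truncation of (C.1). For each output $s$, move the point $ts$ a distance $(R+1)\epsilon$ towards $x_0$, stopping at $x_0$ if it is reached. Add the result to $S$.

Suppose $x=t'\xi$ is within $R$ of the base point, and let $t$ be the nearest grid value. Let $O$ be the matrix that Theorem 1 provides for $\xi$, and put $x':=t'O\xi$. Since $Ox_0=x_0$, we have $|x'-x_0|=|x-x_0|$. Also $f(x')\ge f(x)-\kappa^{O(1)}\epsilon$, and $x'$ is within $(R+1)\epsilon$ of some $ts$. The corresponding moved point serves as $s_+$.

Suppose instead that $x$ is not near, so that $f(x)\le\epsilon$. If $f(x_0)\ge-2\epsilon$, take $s_+=x_0$. Otherwise the segment from $x_0$ to $x$ contains a point where $f=-2\epsilon$. That point is near, and its $s_+$ serves for $x$. Repeating the construction for $-f$ gives $s_-$.

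*(b)* In the truncation of (C.2), replace $\langle\xi,u\rangle$ by a constant $\omega$ from an $\epsilon$-grid of $[-1,1]$. Regard the result as a polynomial in the $d\times2$ matrix
$$\big(\sqrt{1-1/\kappa}\;\xi,\ \ u/\sqrt\kappa\big),$$
which has unit norm. This change of variables multiplies the coefficient norms by at most $2\sqrt\kappa$.

Apply Theorem 1 with $q=2$ and $w=0$, for each base point and each grid pair $(t,\omega)$. From each output read off $\xi$, and add to $S$ the projection of $t\xi$ onto $X$.

If $\mathrm{lip}(f)\le2\epsilon$, any point will do. Otherwise $\mathrm{lip}(f)$ is attained to within $\epsilon$ at a near point $t'\xi$ in some unit direction $u$. Take the grid values $t$ and $\omega$ nearest to $t'$ and $\langle\xi,u\rangle$. For every orthogonal $O$ we have $\langle O\xi,Ou\rangle=\langle\xi,u\rangle$. So the polynomial at $(O\xi,Ou)$ is within $O(R\epsilon)$ of $\langle\nabla f(tO\xi),Ou\rangle$.

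Theorem 1 thus gives an $O$ for which $|\nabla f(tO\xi)|\ge\mathrm{lip}(f)-\kappa^{O(1)}\epsilon$ and $tO\xi$ is within $O(R\epsilon)$ of $S$. As $\nabla f$ is $O(1)$-Lipschitz, (b) follows. ∎

Theorem 3(i) is Lemma 5(b).

*Proof of Theorem 2(i).* Let $S_i$ be the set of Lemma 5 for $x_0=x_i$. By convexity and the Lipschitz property of the loss,
$$\ell(f(x),y_i)\le\max_\pm\ell(f(s_\pm),y_i)+\epsilon .$$
Take any coupling of cost at most $r$, and redirect the mass sent from $x_i$ to $x$ to the better of $s_\pm$. This can be done measurably because $S_i$ is finite. The cost does not increase, and the risk falls by at most $\epsilon$.

It remains to maximise $\sum_{i,s}\pi_{is}\,\ell(f(s),y_i)$ over $\pi\ge0$, subject to
$$\sum_{s\in S_i}\pi_{is}=\frac1n\quad\text{for each }i,\qquad\sum_{i,s}\pi_{is}\,\psi(|s-x_i|)\le r .$$
This is a fractional multiple-choice knapsack problem. The greedy algorithm solves it in polynomial time and returns at most $n+1$ nonzero weights. These define $\nu$. ∎

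*Proof of Theorems 2(ii) and 3(ii).* Let $J$ be $\mathrm{rob}$ or $\mathrm{reg}/(1+r)$. Both are convex. For a machine $f$ in the unit ball we construct a convex function $J_f\le J$ with $J_f(f)\ge J(f)-O(\epsilon)$.

- For $\mathrm{rob}$, let $J_f$ be the risk under the measure $\nu$ of Theorem 2(i).
- For $\mathrm{reg}$, take the point $s$ of Theorem 3(i) and a unit vector $u$ with $\langle\nabla f(s),u\rangle=|\nabla f(s)|$. If $X$ is the ball, replace $s$ by $(1-\epsilon)s$. Define $J_f(g)$ by replacing $\mathrm{lip}(g)$ with $(g(s+\epsilon u)-g(s))/\epsilon$ in $J(g)$.

In both cases $J_f$ has a subgradient $h_f$ at $f$ of norm $O(1)$. It is a combination of at most $n+2$ kernel sections, with coefficients of total magnitude $O(1/\epsilon)$.

Start from $f_1=0$, and let $f_{t+1}$ be the projection of $f_t-\epsilon h_{f_t}$ onto the unit ball. For any $g$ in that ball,
$$J(f_t)-J(g)\le\langle h_{f_t},f_t-g\rangle_{\mathcal H}+O(\epsilon)\le\frac{\|f_t-g\|_{\mathcal H}^2-\|f_{t+1}-g\|_{\mathcal H}^2}{2\epsilon}+O(\epsilon).$$
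Summing over $\lceil\epsilon^{-2}\rceil$ steps shows that the average iterate is $O(\epsilon)$-optimal.

Projection only shrinks the coefficients. Every iterate therefore has $l=O(n\epsilon^{-2})$ and $\Gamma=O(\epsilon^{-2})$, which gives the stated running time. ∎

## D Proofs of the lower bounds

We use $\|e^{-|x|^2/2}\sum_j\langle T_j,x^{\otimes j}\rangle\|_{\mathcal H}^2=\sum_jj!\,|T_j|^2$, which holds for symmetric $T_j$.

The instances below have this form with degree at most five, and they can be converted into machines. The function
$$e^{-|x|^2/2}\prod_{s=1}^j\frac{e^{hx_{i_s}}-1}h$$
is a finite difference at the origin of the smooth $\mathcal H$-valued map $v\mapsto e^{|v|^2/2}k(v,\cdot)$. For $j\le5$ it is a combination of at most 32 kernel sections with coefficients $O(h^{-5})$. It lies within $O(h)$ of $e^{-|x|^2/2}x_{i_1}\cdots x_{i_j}$ in $\mathcal H$.

The norm of $\mathcal H$ bounds both the supremum and the Lipschitz constant. Taking $h=N^{-C}$ for a large constant $C$ therefore makes the conversion error negligible, with $l,\Gamma\le\mathrm{poly}(N)$.

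*Proof of Theorem 4(i).* Let $Y$ be the observed tensor. Put $p(x):=\langle Y,x^{\otimes3}\rangle$ and
$$f(x):=\frac{e^{-|x|^2/2}\,p(x)}{3N^{3/2}} .$$
With probability $1-o(1)$ we have $\|f\|_{\mathcal H}^2\le6|Y|^2/9N^3\le3/4$.

Let $\tau:=\max_{|x|=1}p(x)$. By polarisation, $|\nabla p(x)|=O(\tau|x|^2)$. Moreover $f(0)=0$ and $\max_{|x|=1}f=e^{-1/2}\tau/3N^{3/2}$. So both $\mathrm{lip}(f)$ and $\max_{|x|\le2}f$ equal $\tau N^{-3/2}$ up to absolute constant factors.

Without the spike, a union bound over a net of the sphere gives $\tau\le C_0\sqrt N$ with probability $1-o(1)$. With the spike, $\tau\ge(\lambda-C_0)\sqrt N$ with probability $1-o(1)$. For a large constant $\lambda$, an estimate of either quantity to within $\epsilon=1/N$ separates the two cases. ∎

*Proof of Remark 2.* Take the machine just constructed, without the spike. With high probability $\|f\|_{\mathcal H}=\Theta(1)$, while $\sup|f|$ and $\mathrm{lip}(f)$ are $O(1/N)$. Add a coordinate $s$ on which all centres vanish. The new machine $\bar f(x,s)=f(x)e^{-s^2/2}$ has $\mathrm{lip}(\bar f)=O(1/N)$. The diagonal entry $\|\partial_s\bar f\|_{\mathcal H}^2$ of $G^\top G$ equals $\|\bar f\|_{\mathcal H}^2$. ∎

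*Proof of Theorem 4(ii).* We use the following standard consequence of sparsification (Impagliazzo et al., 2001), quasilinear PCPs (Dinur, 2007) and the reductions of Papadimitriou and Yannakakis (1991). Under the Exponential Time Hypothesis there are constants $\Delta$ and $c>0$ for which the following problem cannot be solved in time $\exp(N^{1-\delta})$, for any $\delta>0$: given an $N$-vertex graph of maximum degree $\Delta$ and an integer $K\le N$, decide whether its independence number $\alpha$ is at least $K$ or at most $(1-c)K$.

Following the idea of Nesterov (2003), we pass to a form on the sphere. Put
$$p(x):=\sum_ix_i^4+2\sum_{\{i,j\}\text{ an edge}}x_i^2x_j^2,\qquad g(x):=e^{-|x|^2/2}\big(|x|^2-p(x)/100\big).$$
Then $0\le p\le|x|^4$ and $|\nabla p|\le4|x|^3$. By Motzkin and Straus (1965), $\min_{|x|=1}p=1/\alpha$. Hence $\max g=\phi(1/\alpha)$, where
$$\phi(a):=\max_{t\ge0}e^{-t^2/2}(t^2-at^4/100).$$
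For $0\le a\le1$ the maximiser has $t^2\in[1,2]$. It follows that $g$ attains its maximum in $\{|x|\le2\}$, and that $\phi(a)-\phi(a')\ge(a'-a)/200$ for $0\le a\le a'\le1$. So the two cases differ by $\Omega(1/N)$ in $\max_{|x|\le2}g$.

For the Lipschitz constant, one-variable calculus gives $\phi\ge0.72$, $g\ge-0.03$, and
$$|\nabla g|\le\max_{t\ge0}e^{-t^2/2}\big(|2t-t^3|+(4t^3+t^5)/100\big)\le1 .$$
Writing $\phi=\phi(1/\alpha)$, we thus have $g^2\le\phi^2$ and $|\nabla g|^2\le2\phi^2$. The function $f(x,s):=g(x)\,se^{-s^2/2}$ satisfies
$$|\nabla f|^2\le\phi^2e^{-s^2}\big((1-s^2)^2+2s^2\big)=\phi^2e^{-s^2}(1+s^4)\le\phi^2 .$$
Equality holds when $s=0$ and $x$ maximises $g$. So $\mathrm{lip}(f)=\phi(1/\alpha)$.

Since the graph has bounded degree, $f$ and $g$ have norm $O(\sqrt N)$. After normalisation, an accuracy of $\epsilon=\Theta(N^{-3/2})$ separates the two cases. An algorithm with running time $\exp(\epsilon^{-2/3+\delta})$ would then decide the problem in time $\exp(O(N^{1-3\delta/2}))+\mathrm{poly}(N)$, a contradiction. ∎
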